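# The Volume of Safe States Lost to Adversaries under Sampled-Data Matrix Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many safe states a multi-agent system loses when a matrix inequality $H(x)\succeq0$ must be enforced with zero-order-hold inputs against adversarial agents. We assume that the barrier set is compact and that every attack, if known in advance, could be answered with a strict margin. For small sampling periods $\Delta$, a scalar barrier then loses no states, but a matrix barrier can. The lost states lie near points where $k\ge2$ eigenvalues vanish together, with $k$ given by a pointwise max–min test. Under a transversality condition, their weighted volume is $(C+o(1))\Delta^d$, where

$$d=\tfrac14k(k+1)r(r+1)+\tfrac14k(p-k)r(r-1),$$

$p$ is the size of $H$ and $r$ is its relative degree. The constant $C$ is an integral over the losing sets of linear games. It is positive exactly when the test fails strictly at a state of positive weight. For $r=1$ the exponents are the triangular numbers $3,6,10,\dots$, and all of them occur. The adversarial agents may be unknown and may change at every sample.

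## I. Introduction

Matrix Control Barrier Functions (MCBFs) [1] describe a safe set by a matrix inequality. They can enforce eigenvalue constraints, such as network connectivity, at points where eigenvalues coincide. Recent work treats high relative degree [2] and exact boundary conditions [3] under continuous feedback. Usevitch [4] introduced sampled inputs and adversarial agents, extending the scalar theory of [5].

The adversaries in [4] apply an input that minimizes their contribution to the derivative of $H$. For a scalar barrier such an input always exists, and a command that withstands it withstands all others. For a matrix barrier there may be no least input: the segment $[-1,1]\cdot\operatorname{diag}(1,-1)$ has no least element in the Loewner order. Different attacks may then require different answers, and a sampled controller learns of an attack one period late. Some safe states can therefore be lost, whatever controller is used. This paper asks which states are lost, and how much volume they occupy.

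Prior work provides sufficient sampling margins [4]–[6], algorithms for sampled-data safe sets [7], and comparisons between hold lengths [8]. The distinction between answering an attack and anticipating it is classical in differential games [9]. To our knowledge, no earlier result gives the asymptotic volume lost by the best sampled-data controller under a matrix constraint. Tightening the constraint to $H\succeq c\Delta I$ removes a volume of order $\Delta$ along a regular boundary. Under our assumptions, the unavoidable loss is $O(\Delta^3)$.

Assuming a compact barrier set and a strict answer to each attack, the contributions are as follows:

- We show that the lost states lie near eigenvalue collisions of a critical multiplicity $k\ge2$ (Theorem 1).
- Under transversality, we prove that $\Delta^{-d}$ times the lost volume converges, identify the limit, and determine when it is positive (Theorem 2).
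- We realize every exponent by an example. For relative degree one, we reduce the limit to a one-step problem when the adversaries are fixed, and we bound $k$ for connectivity constraints by a graph invariant.

For $r=1$, the exponent is the codimension of the symmetric matrices of corank $k$, a count that goes back to von Neumann and Wigner [10].

## II. Notation and Problem Formulation

The symmetric $p\times p$ matrices are denoted $\mathbb S^p$ and the positive semidefinite ones $\mathbb S^p_+$. Eigenvalues are ordered as $\lambda_1\le\dots\le\lambda_p$. The restriction of the quadratic form $X$ to a subspace $E$ is $X|_E$. Norms are Euclidean or spectral, and Lie derivatives are entrywise.

### A. Problem Formulation

Consider $N$ agents with combined dynamics

$$\dot x=F(x)+G(x)a,\qquad x\in\mathbb R^n,\quad a=(a^1,\dots,a^N)\in\mathcal U=\textstyle\prod_i\mathcal U^i.\tag{1}$$

The maps $F,G$ are Lipschitz, and each $\mathcal U^i$ is nonempty, compact and convex. Let $H:\mathbb R^n\to\mathbb S^p$ and $c_1,\dots,c_r>0$. Following [4], set

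$$\begin{aligned}\Psi_0&=H,\qquad \Psi_q=\mathcal L_F\Psi_{q-1}+c_q\Psi_{q-1}\quad(1\le q<r),\\ \Psi_r(x,a)&=\mathcal L_F\Psi_{r-1}(x)+\mathcal L_G\Psi_{r-1}(x)a+c_r\Psi_{r-1}(x).\end{aligned}$$

We assume $\Psi_0,\dots,\Psi_{r-1}\in\mathcal C^{1,1}_{loc}$ and $\mathcal L_G\Psi_q=0$ for $q<r-1$.

Let $\mathfrak A$ be a nonempty family of subsets of $\{1,\dots,N\}$. An *attack* is a pair $\omega=(A,w)\in\mathfrak A\times\mathcal U$. It turns a command $u\in\mathcal U$ into the input $\omega[u]$, whose $i$th component is $w^i$ if $i\in A$ and $u^i$ otherwise. On $[j\Delta,(j+1)\Delta)$ the system receives the constant input $a_j=\omega_j[u_j]$. A fixed, known set of adversaries, as in [4], corresponds to $\mathfrak A=\{A\}$.

**Definition 1.** A *strategy* is a map $(\omega_0,\dots,\omega_{j-1})\mapsto u_j$ from finite attack sequences to $\mathcal U$. An initial state is *defensible* if some strategy keeps $H(x(t))\succeq0$ for all $t\ge0$ and all attack sequences.

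Access to past attacks is only a convenience. The first command of a safe strategy is safe for one period and always leads to a defensible state. Selecting such a command at each defensible state gives a safe memoryless feedback law.

**Assumption 1.** There is a closed set $\Omega$, possibly $\mathbb R^n$, that is forward invariant under all inputs in $\mathcal U$ and for which the barrier set

$$Q=\{x\in\Omega:\Psi_q(x)\succeq0,\ 0\le q<r\}$$

is compact.

**Assumption 2.** For each $x\in Q$ and each attack $\omega$, some command $u$ satisfies $\Psi_r(x,\omega[u])\succ0$.

By compactness, there are $\sigma>0$ and a compact neighborhood $D$ of $Q$ on which every attack can be answered with $\Psi_r(x,\omega[u])\succeq2\sigma I$.

**Problem 1.** Let $L_\Delta$ be the set of states in $Q$ that are not defensible. Determine the location and volume of $L_\Delta$ as $\Delta\to0$.

### B. Preliminaries

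Along trajectories, $\dot\Psi_q=-c_{q+1}\Psi_q+\Psi_{q+1}$. In particular, a trajectory starting in $Q$ stays there as long as $\Psi_{r-1}\succeq0$. Let $\phi_{q,l}$ be the convolution of $e^{-c_{q+1}t},\dots,e^{-c_{l+1}t}$ on $[0,\infty)$. Variation of constants gives

$$\Psi_q(x(t))=\sum_{l=q}^{r-1}\phi_{q,l}(t)\Psi_l(x(0))+R_q(t),\qquad R_q=\phi_{q,r-1}*\Psi_r.\tag{2}$$

For $q<r-1$ we have $R_q=\phi_{q,r-2}*R_{r-1}$. With $\bar c=\max_qc_q$,

$$e^{-\bar ct}\frac{t^{l-q}}{(l-q)!}\le\phi_{q,l}(t)\le\frac{t^{l-q}}{(l-q)!}.\tag{3}$$

We write $\tau(t)=(1-e^{-c_rt})/c_r$.

We use a quantitative form of Finsler's lemma.

**Proposition 1.** Let $P$ be the orthogonal projector onto $E^\perp$. If $\|X\|\le K$ and $X|_E\succeq2\gamma I$ with $\gamma>0$, then $X\succeq\gamma I-(\gamma+K+K^2/\gamma)P$.

*Proof.* Expand the form at $e+f$, where $e\in E$ and $f\perp E$, and use $2K\|e\|\|f\|\le\gamma\|e\|^2+K^2\|f\|^2/\gamma$. ∎

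Weyl's integration formula [11, Sec. 4.1] expresses Lebesgue measure on $\mathbb S^p$, up to a constant, as Haar measure on the eigenbasis times $\prod_{i<j}(\lambda_j-\lambda_i)\,d\lambda$. Applying it in sizes $p$, $k$ and $p-k$ gives the following.

**Proposition 2.** Write $M=U\operatorname{diag}(X,Z)U^\top$ with $U$ orthogonal, $X\in\mathbb S^k$, $Z\in\mathbb S^{p-k}$ and $\lambda_k(X)<\lambda_1(Z)$. Up to a positive constant, Lebesgue measure $dM$ is the image of

$$\prod_{i,j}\big(\lambda_j(Z)-\lambda_i(X)\big)\,dX\,dZ\,dU.$$

When $k=p$, blocks of size $p-k$ are absent and empty products equal one.

## III. Main Results

Subsection III-A locates the lost states. Subsection III-B magnifies the system near them to obtain a linear game. Subsection III-C proves the volume law, and Subsection III-D gives consequences and examples. Assumptions 1 and 2 hold throughout.

### A. Location of the Lost States

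We first bound the cost of answering each attack one period late. The idea of tracking an ideal response to observed play comes from control with a guide [12]; see also [13].

**Lemma 1.** There is $b>0$ such that, for small $\Delta$, every initial state in $D$ has a strategy ensuring

$$R_{r-1}(t)\succeq(\sigma\tau(t)-b\Delta)I\tag{4}$$

as long as the trajectory remains in $D$. Moreover, every $x\in Q$ with $\Psi_{r-1}(x)\succeq b\Delta I$ is defensible.

*Proof.* Choose $u_0$ arbitrarily. After observing $\omega_j=(A_j,w_j)$, choose $v_j\in\omega_j[\mathcal U]$ with $\Psi_r(x(j\Delta),v_j)\succeq2\sigma I$. Set $u^i_{j+1}=u^i_j$ for $i\in A_j$, and $u^i_{j+1}=v^i_j$ otherwise. Checking each component gives

$$a_j-v_j=u_j-u_{j+1}.$$

Regard $a$ and $v$ as piecewise constant signals. Then $z(t)=\int_0^t(a-v)$ telescopes, so $\|z(t)\|\le\Delta\operatorname{diam}\mathcal U$. With $B(s)=\mathcal L_G\Psi_{r-1}(x(s))$,

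$$\Psi_r(x(s),a(s))=\Psi_r(x(s),v(s))+B(s)\dot z(s).$$

The first term is at least $\sigma I$ for small $\Delta$. While the trajectory is in $D$, the function $B$ is bounded and Lipschitz with uniform constants. Integration by parts gives

$$\Big\|\int_0^te^{-c_r(t-s)}B(s)\dot z(s)\,ds\Big\|\le\big(2\|B\|_\infty+\operatorname{Lip}(B)/c_r\big)\Delta\operatorname{diam}\mathcal U\le b\Delta$$

for a suitable $b$. This proves (4).

If initially $\Psi_{r-1}\succeq b\Delta I$, then (2) and (4) give $\Psi_{r-1}(x(t))\succeq\tau(t)(\sigma-c_rb\Delta)I\succeq0$. A trajectory starting in $Q$ thus remains in $Q\subset\operatorname{int}D$, and the estimate holds for all time. ∎

Near the boundary there may be no room for the delay $b\Delta$. The next definition tests whether a single command protects the endangered directions against all attacks.

**Definition 2.** Let $\mathcal P_l$ be the compact set of pairs $(x,E)$ with $x\in Q$, $\dim E=l$ and $E\subseteq\bigcap_{q<r}\ker\Psi_q(x)$. For $l\ge1$, define the continuous function

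$$\beta(x,E)=\max_{u\in\mathcal U}\min_\omega\lambda_1\big(\Psi_r(x,\omega[u])|_E\big).$$

The *critical multiplicity* $k$ is the least $l\ge1$ such that $\beta\le0$ somewhere on $\mathcal P_l$. If there is none, $k=\infty$.

**Theorem 1.** Under Assumptions 1 and 2, $k\ge2$. If $k=\infty$, then $L_\Delta$ is empty for small $\Delta$. Otherwise there is $C_0$ such that, for small $\Delta$,

$$L_\Delta\subseteq\{x\in Q:\lambda_k(M_\Delta(x))<C_0\Delta^r\},\qquad M_\Delta=\sum_{q<r}\Delta^q\Psi_q.\tag{5}$$

*Proof.* If $E$ is spanned by a unit vector $e$, then $e^\top\Psi_r(x,a)e$ is a constant plus a sum of linear functions of the individual $a^i$. The command maximizing each summand is a best answer to every attack. Hence $\beta\ge2\sigma$ on $\mathcal P_1$, and $k\ge2$.

*Step 1: a command for the initial phase.* There are $\gamma\in(0,\sigma]$ and $\kappa,\eta>0$ with the following property. If $x\in Q$, $\dim E<k$ and $\Psi_q(x)|_E\preceq\eta I$ for all $q<r$, then some command $u$ satisfies

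$$\Psi_r(x',\omega[u])\succeq\gamma I-\kappa P\quad\text{for all }\omega\text{ and all }\|x'-x\|\le\eta,\tag{6}$$

where $P$ projects onto $E^\perp$.

Indeed, at a pair in $\mathcal P_l$ with $l<k$, Proposition 1 gives a command and constants for which (6) is strict at $x'=x$. This includes $l=0$, where $P=I$. The same choices work for nearby $x'$ and $E$. Finitely many such neighborhoods cover $\bigcup_{l<k}\mathcal P_l$. By compactness, they cover all pairs under consideration once $\eta$ is small.

*Step 2: the strategy.* Choose integers $h_2\ge h_1$ with $\gamma h_1\ge4b$ and $\gamma h_2\ge8r\kappa h_1$. Set $t_i=h_i\Delta$ and $C_0=2\kappa h_1h_2^{r-1}$. Take $\Delta$ so small that $e^{-\bar ct_2}\ge1/2$ and that, until time $t_2$, trajectories from $Q$ stay in $D$ and move by at most $\eta$.

Let $x\in Q$, and let $E$ be spanned by the eigenvectors of $M_\Delta(x)$ with eigenvalues below $C_0\Delta^r$. It suffices to show that $x$ is defensible if $\dim E<k$. Since $\Psi_q(x)|_E\preceq C_0\Delta^{r-q}I$, Step 1 applies for small $\Delta$. Hold its command until $t_1$, and then use Lemma 1.

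For $t\le t_1$ we have $R_{r-1}(t)\succeq\tau(t)(\gamma I-\kappa P)$. For $t\ge t_1$, the identity $\tau(t)=e^{-c_r(t-t_1)}\tau(t_1)+\tau(t-t_1)$ and (4) give

$$R_{r-1}(t)\succeq(\gamma\tau(t)-b\Delta)I-\kappa t_1P.$$

Since $\gamma\tau(t_1)\ge2b\Delta$, in both cases

$$R_{r-1}(t)\succeq\tfrac\gamma2\tau(t)I-\kappa t_1P\tag{7}$$

while the trajectory remains in $D$. Convolving and using (3), for $t\le t_2$ and $q<r$ we obtain

$$R_q(t)\succeq\frac\gamma8\frac{t^{r-q}}{(r-q)!}I-\kappa t_1\frac{t^{r-1-q}}{(r-1-q)!}P.\tag{8}$$

*Step 3: safety.* For $t=s\Delta\le t_2$, combine (2), (3), (8) and $M_\Delta(x)\succeq C_0\Delta^rP$ to get

$$H(x(t))\succeq\frac{\Delta^r}{(r-1)!}\Big(\frac{C_0}2\min\{1,s^{r-1}\}-\kappa h_1s^{r-1}\Big)P\succeq0.$$

By (8) and the choice of $h_2$, every $R_q(t_2)$ is positive semidefinite, so $x(t_2)\in Q$. For $t\ge t_2$, the right side of (7) is positive semidefinite. The trajectory therefore remains in $Q$ forever. ∎

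**Remark 1.** If $p=1$, then $k=\infty$. The same holds if the adversaries are fixed and each has an input whose contribution to $\Psi_r$ is Loewner-least, since an answer to those inputs works against all others. No states are lost in these cases, in agreement with [4], [5].

### B. The Tangent Game

From now on $k<\infty$. Fix $(x,E)\in\mathcal P_k$ and $V\in\mathbb R^{p\times k}$ with range $E$. Freeze $x$ and play with sampling period one. For initial data $Y=(Y_0,\dots,Y_{r-1})\in(\mathbb S^k_+)^r$, set

$$\bar R_q(t)=\int_0^t\frac{(t-s)^{r-1-q}}{(r-1-q)!}\Psi_r(x,a(s))\,ds,\qquad y(t)=\sum_{q<r}\frac{t^q}{q!}Y_q+V^\top\bar R_0(t)V.$$

**Definition 3.** The data $Y$ are *winning* if some strategy keeps $y(t)\succeq0$ for all $t\ge0$ and all attack sequences. The remaining data in $(\mathbb S^k_+)^r$ form the *losing set* $\Lambda(x,V)$.

Replacing $V$ by $V\Theta$ transforms this set by $Y_q\mapsto\Theta^\top Y_q\Theta$.

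The tangent game approximates (1) only for a bounded number of periods. The next lemma shows that a bounded number is enough.

**Lemma 2.**

1. If $Y$ is losing, there are $h\in\mathbb N$ and $\epsilon>0$ such that every strategy admits an attack sequence with $\min_{t\le h}\lambda_1(y(t))\le-\epsilon$.
2. The winning set is convex.
3. If $Y$ is interior to the winning set, there are a strategy, $h\in\mathbb N$ and $\epsilon>0$ such that, for all attack sequences, $y\succeq\epsilon I$ on $[0,h]$ and $\bar R_q(h)\succeq(b+1)I$ for all $q<r$.

*Proof.* 1) The strategies form a product of copies of $\mathcal U$, which is compact by Tychonoff's theorem. For each attack sequence and integer $h$, the strategies with $\min_{t\le h}\lambda_1(y(t))<-1/h$ form an open set. These sets cover the strategy space. Take a finite subcover.

2) Since $u\mapsto\omega[u]$ is affine, a convex combination of initial data and strategies produces the same combination of trajectories.

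3) There is a strategy $\pi^0$ whose trajectories satisfy $y^0\succeq\epsilon_0I$ for some $\epsilon_0>0$, because $Y$ remains winning when $Y_0$ is slightly decreased. Let $\pi^1$ be the strategy of Lemma 1 with $x$ frozen. Its telescoping identity gives $\bar R^1_{r-1}(t)\succeq(\sigma t-b)I$. Integrating,

$$\bar R^1_q(t)\succeq\Big(\frac{\sigma t^{r-q}}{(r-q)!}-\frac{bt^{r-1-q}}{(r-1-q)!}\Big)I.\tag{9}$$

Hence there are $\sigma'>0$ and $t_*\ge1$ with $y^1(t)\succeq\sigma't^rI$ for $t\ge t_*$.

We pass slowly from $\pi^0$ to $\pi^1$. Feed the same attacks to both, and command

$$u_j=(1-\theta_j)u_j^0+\theta_ju_j^1,\qquad\theta_j=\min\Big\{1,\ \alpha+\alpha^2\sum_{i=1}^j\frac1i\Big\},$$

with $\alpha\in(0,1)$. Then $\sum_{i=0}^{j-1}(\theta_j-\theta_i)\le\alpha^2j$. Thus, for $t\in[j,j+1)$,

$$\|y(t)-(1-\theta_j)y^0(t)-\theta_jy^1(t)\|\le K\alpha^2t^r,$$

where $K$ is independent of $\alpha$, $t$ and the attacks. For $t\ge t_*$ this gives $y(t)\succeq(\alpha\sigma'-K\alpha^2)t^rI$. On $[0,t_*]$, we have $y\to y^0$ uniformly as $\alpha\to0$. Fixing $\alpha$ small therefore gives $y\succeq\epsilon I$ for all time, for some $\epsilon>0$.

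The harmonic series diverges, so $\theta_j=1$ eventually. Therefore $\bar R_q-\bar R^1_q=O(t^{r-1-q})$, uniformly in the attacks. By (9), $\lambda_1(\bar R_q(t))\to\infty$ uniformly, and any large $h$ works. ∎

The argument for part 1, with continuous dependence on the data, also shows that $L_\Delta$ and $\{(x,V,Y):Y\in\Lambda(x,V)\}$ are relatively open. Both sets are thus measurable.

**Lemma 3.** As $\Delta\to0$, let $x_\Delta\in Q$ tend to $x$, and let $O_\Delta$ tend to an invertible matrix whose first $k$ columns form $V$. Set $J_\Delta=O_\Delta\operatorname{diag}(\Delta^{-r/2}I_k,I_{p-k})$. Suppose that, with $Z_0\succ0$,

$$\Delta^qJ_\Delta^\top\Psi_q(x_\Delta)J_\Delta\to\begin{cases}\operatorname{diag}(Y_0,Z_0),&q=0,\\ \operatorname{diag}(Y_q,0),&1\le q<r.\end{cases}\tag{10}$$

If $Y\in\Lambda(x,V)$, then $x_\Delta\in L_\Delta$ for small $\Delta$. If $Y$ is interior to the winning set, then $x_\Delta\notin L_\Delta$ for small $\Delta$.

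*Proof.* By (10), $V^\top\Psi_q(x)V=0$ for $q<r$, so $(x,\operatorname{ran}V)\in\mathcal P_k$. Apply the same input sequence to the tangent game and to (1) started at $x_\Delta$. For fixed $h$, equations (2), (3) and (10) give

$$\Delta^{q-r}R_q(\Delta t)\to\bar R_q(t),\qquad J_\Delta^\top H(x_\Delta(\Delta t))J_\Delta\to\operatorname{diag}(y(t),Z_0),$$

uniformly in $t\le h$ and in the inputs.

The two games have the same strategies, so the first claim follows from part 1 of Lemma 2. For the second, use the strategy in part 3. For small $\Delta$ it keeps $H\succ0$ until time $h\Delta$. At that time $\Psi_q\succeq R_q\succeq b\Delta^{r-q}I$ for all $q<r$, so the state reached is defensible by Lemma 1. ∎

### C. The Volume Law for Arbitrary Relative Degree

Let $\Sigma$ be the compact set of states that occur in $\mathcal P_k$.

**Assumption 3.** For each $x\in\Sigma$, the linear map

$$(\xi,\Gamma)\mapsto\big(\partial\Psi_q(x)\xi+\Gamma^\top\Psi_q(x)+\Psi_q(x)\Gamma\big)_{q<r}$$

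from $\mathbb R^n\times\mathbb R^{p\times p}$ to $(\mathbb S^p)^r$ is onto.

The matrices $\Gamma^\top H+H\Gamma$ are exactly those whose restriction to $\ker H$ vanishes. For $r=1$, the assumption therefore says that $\xi\mapsto(\partial H(x)\xi)|_{\ker H(x)}$ is onto. This is the usual transversality condition of semidefinite programming [14].

For $(x,E)\in\mathcal P_k$ and an orthonormal basis $V$ of $E$, define

$$\Phi(x,E)=\int_{\Lambda(x,V)}\ \prod_{q=1}^{r-1}(\det Y_q)^{(p-k)/2}\,dY.$$

This does not depend on the choice of $V$. For $r=1$ it is the volume of the losing set.

**Theorem 2.** Let Assumptions 1–3 hold with $k<\infty$, and set

$$d=\frac{k(k+1)r(r+1)}4+\frac{k(p-k)r(r-1)}4.$$

There is a finite measure $\nu$ on $\mathcal P_k$ such that, for every continuous weight $\varrho\ge0$ on $\mathbb R^n$ that vanishes outside $\Omega$,

$$\lim_{\Delta\to0}\Delta^{-d}\int_{L_\Delta}\varrho(x)\,dx=\int_{\mathcal P_k}\varrho(x)\Phi(x,E)\,d\nu<\infty.\tag{11}$$

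The measure is constructed from $k$, $\Omega$ and $\Psi_0,\dots,\Psi_{r-1}$ alone. The limit is positive if and only if some $(x,E)\in\mathcal P_k$ has $\varrho(x)>0$ and $\beta(x,E)<0$.

When $\Omega=\mathbb R^n$, the choice $\varrho=1$ gives the volume of $L_\Delta$. When $\varrho$ is a probability density, (11) gives the probability of starting in $L_\Delta$.

*Proof. Step 1: matrix coordinates.* Introduce an auxiliary invertible matrix $T$ with a continuous, compactly supported probability density $\chi$. Set $\hat\Psi_q(x,T)=T^\top\Psi_q(x)T$. Differentiating in the direction $(\xi,\Gamma T)$ and using Assumption 3 shows that $\hat\Psi=(\hat\Psi_q)_{q<r}$ is a submersion near $\Sigma\times\operatorname{supp}\chi$. Cover this compact set by finitely many $\mathcal C^1$ charts $(x,T)\leftrightarrow(\hat\Psi,\zeta)$.

By (5), each $x\in L_\Delta$ has a $k$-dimensional subspace on which $\Psi_q(x)\preceq C_0\Delta^{r-q}I$ for all $q<r$. Hence $L_\Delta$ lies in any given neighborhood of $\Sigma$ for small $\Delta$. A partition of unity then writes $\int_{L_\Delta}\varrho\,dx=\iint\mathbf 1_{L_\Delta}\varrho\chi\,dx\,dT$ as a finite sum of integrals

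$$\int\mathbf 1_{L_\Delta}(x)\varrho(x)f(\hat\Psi,\zeta)\,d\hat\Psi\,d\zeta.\tag{12}$$

Here $f\ge0$ is continuous, compactly supported in its chart, and independent of $\Delta$.

*Step 2: rescaling.* Replace the variable $\hat\Psi_0$ by $\hat M=\sum_{q<r}\Delta^q\hat\Psi_q$, which has Jacobian one. Write $\hat M=U\operatorname{diag}(X,Z_0)U^\top$ as in Proposition 2. Then substitute

$$X=\Delta^r\sum_{q=0}^{r-1}Y_q,\qquad U^\top\hat\Psi_qU=\begin{bmatrix}\Delta^{r-q}Y_q&\Delta^{(r-q)/2}W_q^\top\\ \Delta^{(r-q)/2}W_q&Z_q\end{bmatrix}\quad(1\le q<r).\tag{13}$$

It follows that

$$U^\top\hat\Psi_0U=\begin{bmatrix}\Delta^rY_0&-\sum_{q\ge1}\Delta^{(r+q)/2}W_q^\top\\ -\sum_{q\ge1}\Delta^{(r+q)/2}W_q&Z_0-\sum_{q\ge1}\Delta^qZ_q\end{bmatrix}.\tag{14}$$

The Jacobian of (13) is a constant times $\Delta$ to the power

$$\sum_{q=0}^{r-1}(r-q)\frac{k(k+1)}2+\sum_{q=1}^{r-1}\frac{r-q}2\,k(p-k)=d.$$

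*Step 3: domination.* Wherever the integrand is nonzero, all $\hat\Psi_q$ are positive semidefinite. Consequently

$$Y_0\succeq0,\qquad Z_0\succeq0,\qquad\begin{bmatrix}Y_q&W_q^\top\\W_q&Z_q\end{bmatrix}\succeq0\quad(1\le q<r).\tag{15}$$

The variables $Z_q$ and $\zeta$ are bounded because $f$ has compact support. By Theorem 1,

$$\lambda_k(X)=\lambda_k(\hat M)\le\|T\|^2C_0\Delta^r.$$

This bounds every $Y_q$, and (15) then bounds every $W_q$. After division by $\Delta^d$, the integrands are therefore uniformly bounded and vanish outside a fixed bounded set.

*Step 4: the pointwise limit.* Discard a null set so that all matrices in (15) are definite, and fix the new variables. As $\Delta\to0$, we have $\hat\Psi_q\to U\operatorname{diag}(0,Z_q)U^\top$, and the density in Proposition 2 tends to $(\det Z_0)^k$. If $\varrho f$ vanishes at the limit point, the integrand tends to zero.

Otherwise, the corresponding points $(x_\Delta,T_\Delta)$ converge to some $(x,T)$ with $x\in\operatorname{int}\Omega$. By (13) and (14), condition (10) holds with $O_\Delta=T_\Delta U$. These equations also show that $x_\Delta\in Q$ for small $\Delta$.

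Let $V$ consist of the first $k$ columns of $TU$. Lemma 3 gives $\mathbf 1_{L_\Delta}(x_\Delta)\to\mathbf 1_{\Lambda(x,V)}(Y)$, unless $Y$ is on the boundary of the winning set. That boundary is null by convexity. Since $(x,V)$ depends only on $(Z,U,\zeta)$, Fubini's theorem gives convergence almost everywhere.

*Step 5: integration.* The matrices $W_q$ allowed by (15) are $Z_q^{1/2}WY_q^{1/2}$ with $\|W\|\le1$. Their volume is a constant times $(\det Z_q)^{k/2}(\det Y_q)^{(p-k)/2}$. By dominated convergence, $\Delta^{-d}$ times (12) tends to a positive constant times

$$\int\varrho f\,(\det Z_0)^k\prod_{q\ge1}(\det Z_q)^{k/2}\Big[\int_{\Lambda(x,V)}\prod_{q\ge1}(\det Y_q)^{(p-k)/2}dY\Big]dZ\,dU\,d\zeta,$$

where all $Z_q\succ0$. By the change of basis following Definition 3, the bracket equals $\Phi(x,\operatorname{ran}V)$ times a fixed power of $\det(V^\top V)$. This factor is bounded above and away from zero on the support of $f$.

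Collect all factors other than $\varrho\Phi$ into a density. Push it forward under $(Z,U,\zeta)\mapsto(x,\operatorname{ran}V)$, restrict to $x\in\Omega$, and sum over the charts. This defines a finite measure $\nu$ and proves (11).

*Step 6: positivity.* Let $(x,E)\in\mathcal P_k$ with $x\in\operatorname{int}\Omega$. Choose $T$ and a chart with $f>0$ at $(x,T)$, and choose $U$ whose first $k$ columns span $T^{-1}E$. This represents the pair by parameters with $Z_q\succeq0$. Every neighborhood of these parameters contains an open set on which all $Z_q\succ0$ and the density is positive. Hence $(x,E)\in\operatorname{supp}\nu$.

If $\beta(x,E)\ge0$, a constant command wins from every $Y$, so $\Phi(x,E)=0$. If $\beta(x,E)<0$, then $Y=0$ loses in the first period. The losing set is relatively open in $(\mathbb S^k_+)^r$, so $\Phi(x,E)>0$. Continuity of $\beta$ and $\varrho$ completes the proof. ∎

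**Remark 2.** For $r\ge2$ the exponent depends on $p$, although the tangent game has size $k$. For instance, $r=k=2$ gives $d=p+7$. The additional powers come from the blocks $W_q$: a state is lost only if the near-kernels of $\Psi_0,\dots,\Psi_{r-1}$ are almost aligned.

### D. Consequences and Examples

For fixed adversaries and relative degree one, the tangent game is decided in its first period.

**Proposition 3.** If $r=1$ and $\mathfrak A=\{A\}$, then $Y\succeq0$ is winning if and only if some command $u$ satisfies $Y+V^\top\Psi_1(x,\omega[u])V\succeq0$ for all attacks $\omega$.

*Proof.* Necessity follows by considering $y(1)$. For sufficiency, write $m(u,w)=V^\top\Psi_1(x,(A,w)[u])V$. This is a function of $u$ plus a function of $w$. Under the command $u$ and an attack $w_0$, the trajectory is a segment in $\mathbb S^k_+$ ending at $Y'=Y+m(u,w_0)$. By Assumption 2, some $v$ has $m(v,w_0)\succeq0$. For every $w$,

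$$Y'+m(v,w)=\big[Y+m(u,w)\big]+m(v,w_0)\succeq0.$$

Thus $Y'$ satisfies the same condition, and induction applies. ∎

**Proposition 4.** For all $r\ge1$ and $2\le l\le p$, there is a two-agent linear system satisfying Assumptions 1–3 with $k=l$, for which the limit (11) is positive whenever $\varrho(0)>0$.

*Proof.* Take the state $(X_0,\dots,X_{r-1})\in(\mathbb S^p)^r$, with $H=X_0$, all $c_q=1$, and

$$\dot X_q=-X_q+X_{q+1}\quad(q<r-1),\qquad\dot X_{r-1}=-X_{r-1}+sI+a^1+a^2,$$

where $0<s<2/l$. Then $\Psi_q=X_q$ for $q<r$, and $\Psi_r=sI+a^1+a^2$. Let $\mathfrak A=\{\{2\}\}$, $\Xi=e_1e_1^\top-e_2e_2^\top$, and

$$\mathcal U^1=\{u\in\mathbb S^p:\|u\|\le l-1,\ u_{11}+\dots+u_{ll}=0\},\qquad\mathcal U^2=[-1,1]\,\Xi.$$

The system is stable with bounded inputs, so a large sublevel set of a quadratic Lyapunov function serves as $\Omega$. The answer $a^1=-a^2$ verifies Assumption 2. Assumption 3 holds because the $\Psi_q$ are the state coordinates.

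Let $E_0=\operatorname{span}(e_1,\dots,e_l)$. If $1\le\dim E<l$, choose a unit vector $e\in E_0\cap E^\perp$. The command $I-l\,ee^\top$ lies in $\mathcal U^1$ and restricts to the identity on $E$. Hence $\beta(x,E)\ge s$.

On the other hand, suppose $(sI+u\pm\Xi)|_{E_0}\succeq0$ for both signs. The first two diagonal entries of $sI+u$ are then at least one, and the next $l-2$ are nonnegative. Summing gives $ls\ge2$, a contradiction. Thus $\beta(0,E_0)<0$, and Theorem 2 applies. ∎

**Example 1.** Take $p=l=2$ and $r=1$ in this construction, with coordinates

$$X_0=\begin{bmatrix}z+\xi_1&\xi_2\\\xi_2&z-\xi_1\end{bmatrix}.$$

The semidefinite cone is $z\ge\|\xi\|$. By Proposition 3, a point of the cone is winning exactly when some $u$ in the unit disc has $\|\xi+u\pm e_1\|\le z+s$. This requires $z+s\ge1$. That inequality is also sufficient, by choosing $u$ to minimize $\|\xi+u\|$. Hence $\Lambda=\{\|\xi\|\le z<1-s\}$. Substituting $X_0=\Delta Y$ and using Theorem 1 and Lemma 3 gives

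$$\int_{L_\Delta}\varrho\,dz\,d\xi=\Big(\frac\pi3(1-s)^3\varrho(0)+o(1)\Big)\Delta^3.$$

Our last result concerns connectivity constraints. The Colin de Verdière number $\mu(\mathcal G)$ of a connected graph is the largest corank of a symmetric matrix $M$ with the following properties:

- Its off-diagonal entries are negative on edges and zero elsewhere.
- It has exactly one negative eigenvalue.
- No nonzero symmetric $X$ with $MX=0$ vanishes on the diagonal and on all edges.

Planar graphs have $\mu\le3$, and outerplanar graphs have $\mu\le2$ [15].

**Corollary 1.** Let $\operatorname{Lap}(x)$ be the Laplacian of a fixed connected graph $\mathcal G$ with positive state-dependent weights. Let $H=(\operatorname{Lap}-\varepsilon I)|_{\mathbf 1^\perp}$ with $\varepsilon>0$. If $r=1$, $k<\infty$ and Assumptions 1–3 hold, then $k\le\mu(\mathcal G)$. In particular, $d\in\{3,6\}$ for planar graphs and $d=3$ for outerplanar graphs.

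*Proof.* Take $x\in\Sigma$ and $M=\operatorname{Lap}(x)-\varepsilon I$. The first two properties hold, and $\ker M=\ker H(x)$ has dimension at least $k$. Let $X$ be symmetric with $MX=0$, vanishing on the diagonal and on all edges. Then $X$ is supported on $\ker M$ and is trace-orthogonal to every $\partial\operatorname{Lap}(x)\xi$. Assumption 3 forces $X=0$. ∎

## IV. Conclusion

This paper located the states of a compact matrix barrier set that no sampled-data controller can defend, assuming that every attack has a strict answer. They accumulate only at multiple zero eigenvalues. Under transversality, their volume follows the power law (11), whose constant is determined by a linear game at each such point.

In the borderline case $\min_{\mathcal P_k}\beta=0$, our result gives only the bound $o(\Delta^d)$. Without transversality, Theorem 1 still applies but the exponent remains undetermined. These cases, and asynchronous sampling, are left for future work.
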